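# Sharp Smoothness Thresholds for the Volterra Adjoint Equation of Neutral Stochastic Functional Differential Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei's adjoint equation for controlled neutral stochastic functional differential equations is of Volterra type. Both this equation and the resulting maximum principle contain the integral $\int_t^TZ(s,t)\,ds$. We determine how smooth the coefficients must be, as functions of the path in the supremum norm, to guarantee that this integral exists. The coefficients are non-random with bounded norm-continuous derivatives, the neutral term is a contraction, and the control set is convex. No pointwise bound is imposed on the densities of the derivative measures.

If the coefficients are of class $C^\theta$ with $\theta>2$ and the optimal control lies in some $L^p$ with $p>2$, the adjoint equation has a unique integrable M-solution and the maximum principle holds. If the optimal control is a Lipschitz feedback and the data are $\frac12$-Hölder in time, then $\theta>3/2$ suffices. Both exponents are sharp: at $\theta=2$ and $\theta=3/2$ respectively, the integral can fail to exist almost surely for almost every $t$ in an interval.

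## 1 Introduction

Fix a horizon $T>0$ and a delay $\delta\ge0$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathscr F_t)$, and write $E_t=E[\,\cdot\,|\mathscr F_t]$. We study the minimization of
$$J(u)=E\int_0^Tl(t,X^t,u(t))\,dt$$
over the solutions of the neutral stochastic functional differential equation (NSFDE)
$$d[X(t)-g(t,X^t)]=b(t,X^t,u(t))\,dt+\sigma(t,X^t,u(t))\,dW(t),\qquad X=\phi\ \text{ on }[-\delta,0].\tag{1.1}$$
Here $X^t(r)=X(t-r)$ for $r\in[0,\delta]$.

Along an optimal pair $(\bar X,\bar u)$, the Fréchet derivatives $g_x,b_x,\sigma_x,l_x$ are random measures on $[0,\delta]$. Wei [17, (A3)] assumes that they have densities $G,B,\Sigma,L$ with respect to fixed probability measures, which we may take to be a single measure $\lambda$. The adjoint equation in [17] is the neutral backward stochastic functional equation of Volterra type (VNBSFE)
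$$\begin{aligned}
&Y(t)-E_t\!\int G'(t+r,r)Y(t+r)\,\lambda(dr)=\int L'(t+r,r)\,\lambda(dr)-\int_t^TZ(t,s)\,dW(s)\\
&\qquad+\int_t^TE_s\!\int\big[B'(t+r,r)Y(s+r)+\Sigma'(t+r,r)Z(s+r,t+r)\big]\lambda(dr)\,ds,
\end{aligned}\tag{1.2}$$
where all processes vanish after $T$. Solutions are M-solutions in the sense of Yong [18]: on $[0,s]$, $Z(s,\cdot)$ is the integrand in the martingale representation of $Y(s)$. The maximum principle reads
$$\Big\langle\bar l_u(t)+\bar b_u'(t)E_t\!\int_t^TY(s)\,ds+\bar\sigma_u'(t)\!\int_t^TZ(s,t)\,ds,\ u-\bar u(t)\Big\rangle\ge0,\qquad u\in U.\tag{1.3}$$

Volterra adjoint equations for functional systems go back to Hu and Peng [9]. Later work treats delays given by prescribed measures [8, 13] and general path dependence in Hilbert spaces [5, 11], without a neutral term. The well-posedness theorems for the backward equations in [5, 11, 17] require the generator to be Lipschitz in the martingale integrand for an $L^2$ norm in time, or a stronger condition. Bounded Fréchet derivatives give only $L^1$ bounds on the densities, and then $Y$ need not be square integrable in time. The martingale representation theory for UMD spaces [12] does not cover $L^1(0,T)$. This leads to the following question.

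*Does smoothness of the coefficients alone give a meaning to (1.2) and (1.3), and if so, how much is needed?*

We answer it for non-random coefficients with bounded norm-continuous derivatives, a contractive neutral term and convex $U$. In this setting the densities always exist, and a maximum principle of Bismut's form [4] always holds. The Volterra form has two thresholds.

* If $\bar u\in L^p$ for some $p>2$, then (1.2) is uniquely solvable and (1.3) holds for $C^\theta$ coefficients with $\theta>2$. This can fail for coefficients with bounded uniformly continuous second derivatives in the path.
* If $\bar u$ is a Lipschitz feedback and the data are $\frac12$-Hölder in time, the same holds for $\theta>3/2$. This can fail for $\theta=3/2$.

The exponents come from counting information. If $Y$ is dominated by a non-random function of mass $e^N$, then $Z$ is larger than $Y$ in $L^1$ by a factor of at most about $\sqrt N$. Describing an Itô path to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ bits, and a controlled diffusion can make all of them visible to a smooth functional. Under a Lipschitz feedback, hypercontractivity reduces this number to about $\varepsilon^{-1}$. Comparing the square roots of these numbers with the approximation error $\varepsilon^{\theta-1}$ gives $2$ and $3/2$.

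The tools are classical. Our duality argument is in the spirit of [4, 9, 17]. The entropy identity in Lemma 4.1 is Föllmer's [7]; see [1] for its use with information drifts, and [16] for the integrability of a single representation integrand. The deduction of small-set expansion from hypercontractivity is standard [15]. As far as we know, the two thresholds are new even when $g=0$.

Section 2 fixes the assumptions. Section 3 reduces (1.2) to an integrability estimate, which is proved in Section 4. Section 5 derives the maximum principle, and Section 6 shows that the thresholds are sharp.

## 2 Preliminaries

### 2.1 Notations

A prime denotes transposition, and $C$ denotes a constant that may change from line to line. Paths carry the supremum norm $\|\cdot\|$. Put
$$\mathcal C=C([0,\delta];\mathbb R^n),\qquad\mathcal C_0=\{h\in C([0,T];\mathbb R^n):h(0)=0\},$$
and extend elements of $\mathcal C_0$ by zero to negative times. For a matrix-valued measure $\mu$, we write $|\mu|$ for its variation and $\|\mu\|$ for the mass of $|\mu|$. This norm is equivalent to the operator norm on continuous functions.

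The spaces $\mathscr L^2_{\mathbb F}$ and $\mathscr S^2_{\mathbb F}$ are the usual ones. Let $\mathscr Y$ be the space of progressive $\mathbb R^n$-valued processes with $E(\int_0^T|Y|\,dt)^2<\infty$. The *pair* $(P,Q)\in\mathscr S^2_{\mathbb F}\times\mathscr L^2_{\mathbb F}$ and the *kernel* $Z$ of $Y\in\mathscr Y$ are defined by
$$P(t)=\int_t^TY\,ds-\int_t^TQ\,dW,\qquad E_tY(s)=EY(s)+\int_0^tZ(s,r)\,dW(r)\quad(t\le s).$$
The kernel exists for almost every $s$, and we take a jointly measurable version. If $h=\int_0^\cdot a\,dt+\int_0^\cdot c\,dW$ with $a,c\in\mathscr L^2_{\mathbb F}$, Itô's formula gives
$$E\int_0^T\langle Y,h\rangle\,dt=E\int_0^T(\langle P,a\rangle+\langle Q,c\rangle)\,dt.\tag{2.1}$$

### 2.2 The Optimal Control Problem

Admissible controls are the processes in $\mathscr L^2_{\mathbb F}$ with values in a nonempty convex set $U\subset\mathbb R^m$. The following assumptions hold throughout.

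**(A1)** The initial path $\phi$ is non-random and continuous. The functions $g,b,\sigma,l$ of $(t,x,u)\in[0,T]\times\mathcal C\times\mathbb R^m$ are non-random and continuous, and $g$ does not depend on $u$. Their Fréchet derivatives in $(x,u)$ exist, are bounded, and are jointly continuous in the operator norm.

**(A2)** The operator norm of $g_x$ is at most a constant $\kappa<1$.

Equation (1.1) is then well posed. Fix an optimal pair $(\bar X,\bar u)$. A bar over a coefficient denotes its value along this pair.

**Definition 2.1.** Let $1<\theta<3$. The coefficients are *of class $C^\theta$* if the following hold for $F=g,b,\sigma,l$, uniformly in the remaining variables.

* $F_x$ is Hölder continuous in $(x,u)$ of order $\min(\theta-1,1)$.
* If $\theta>2$, then $F_{xx}$ exists and is Hölder continuous in $x$ of order $\theta-2$.

**Definition 2.2.** The control $\bar u$ is a *regular feedback* if $\bar u(t)=\mathsf u(t,\bar X^t)$ with $\mathsf u$ non-random and uniformly Lipschitz in $x$, the path $\phi$ is $\frac12$-Hölder, and
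$$|F(t,x,u)-F(s,x,u)|\le C(1+\|x\|+|u|)|t-s|^{1/2},\qquad F=g,\sigma,\mathsf u.$$

**Remark 2.1.** For $n=1$ and $\delta>0$, the smoothed running maximum $F(x)=\log\int_0^\delta e^{x(r)}dr$ has bounded derivatives of every order. It is not Lipschitz for the norm of $L^2(\varrho)$ for any finite measure $\varrho$. Indeed, every Dirac mass is a weak limit of values of $F_x$, so $\varrho$ would have an atom at every point. Functionals of this kind are covered below.

## 3 Adjoint Equation

In our setting the density assumption of [17] is automatic. For deterministic derivatives, compare [9, Lemma 4.1] and [17, Remark 3.1].

**Lemma 3.1.** *There is a probability measure $\lambda$ on $[0,\delta]$ such that $\bar g_x(t),\bar b_x(t),\bar\sigma_x(t),\bar l_x(t)$ have progressively measurable $\lambda$-densities $G(t,\cdot),B(t,\cdot),\Sigma(t,\cdot),L(t,\cdot)$, uniformly bounded in $L^1(\lambda)$.*

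*Proof.* The derivatives are continuous maps on a separable space, so their ranges are separable in total variation. Let $(\mu_j)$ be dense in the union of the ranges, and normalize $\delta_0+\sum2^{-j}|\mu_j|$ to obtain $\lambda$. Since $L^1(\lambda)$ is closed among measures, each derivative is a continuous $L^1(\lambda)$-valued map. Such a map has a jointly Borel version, which we evaluate along the optimal pair. ∎

For $A=G,B,\Sigma,L$, define pathwise
$$(A\chi)(t)=\int A(t,r)\chi(t-r)\,\lambda(dr),\qquad(A^*y)(t)=\int A'(t+r,r)y(t+r)\,\lambda(dr).$$
By Fubini's theorem, $A^*$ is bounded on $L^1(0,T)$ with a non-random bound, and
$$\int_0^T\langle A^*y,\chi\rangle\,dt=\int_0^T\langle y,A\chi\rangle\,dt,\qquad\chi\in\mathcal C_0.$$
The operator $G$ has norm at most $\kappa$ on $\mathcal C_0$. Hence $G^*$ has norm at most $\kappa$ on $L^1$.

For $a,c\in\mathscr L^2_{\mathbb F}$, consider
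$$d(\chi-G\chi)=(B\chi+a)\,dt+(\Sigma\chi+c)\,dW,\qquad\chi=0\ \text{ on }[-\delta,0].\tag{3.1}$$
In the unknown $h=(I-G)\chi$, this is an equation with non-anticipative Lipschitz coefficients. It has a unique solution in $\mathscr S^2_{\mathbb F}$, which is a bounded linear function of $(a,c)$.

**Proposition 3.2.** *There is a unique $Y\in\mathscr Y$ which, with its pair $(P,Q)$, satisfies*
$$Y(t)=E_t\big[(G^*Y+B^*P+\Sigma^*Q+L^*1)(t)\big]\quad\text{a.e.}\tag{3.2}$$
*Moreover,*
$$Y(t)=E_ty(t),\qquad y:=(I-G^*)^{-1}(B^*P+\Sigma^*Q+L^*1),\tag{3.3}$$
*and every solution of (3.1) satisfies*
$$E\int_0^TL\chi\,dt=E\int_0^T(\langle P,a\rangle+\langle Q,c\rangle)\,dt.\tag{3.4}$$

*Proof.* The Riesz theorem gives $P,Q\in\mathscr L^2_{\mathbb F}$ satisfying (3.4). Define $y$ and $Y$ by (3.3), so that $y\in L^2(\Omega;L^1)$. For $0\le\xi\in L^2(\Omega)$,
$$E\Big[\xi\int_0^T|Y|\,dt\Big]\le E\Big[\sup_tE_t\xi\int_0^T|y|\,dt\Big].$$
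Thus $Y\in\mathscr Y$ by Doob's inequality.

Let $h=\int a\,dt+\int c\,dW$. Then $\chi=(I-G)^{-1}h$ solves (3.1) with data $(a-B\chi,c-\Sigma\chi)$. By (3.4),
$$E\int_0^T(\langle P,a\rangle+\langle Q,c\rangle)\,dt=E\int_0^T\langle(I-G^*)y,\chi\rangle\,dt=E\int_0^T\langle Y,h\rangle\,dt.$$
Comparison with (2.1) shows that $(P,Q)$ is the pair of $Y$. Since $G(t+r,r)$ is $\mathscr F_{t+r}$-measurable, $E_t(G^*y)(t)=E_t(G^*Y)(t)$. This proves (3.2).

Now let $Y$ be the difference of two solutions, with pair $(P,Q)$. For $\chi$ solving (3.1), the homogeneous form of (3.2) gives
$$E\int_0^T\langle Y,\chi-G\chi\rangle\,dt=E\int_0^T(\langle P,B\chi\rangle+\langle Q,\Sigma\chi\rangle)\,dt.$$
By (2.1), $E\int(\langle P,a\rangle+\langle Q,c\rangle)\,dt=0$ for all $a,c$. Hence $P=Q=0$ and $Y=0$. ∎

**Remark 3.1.** Suppose that $g=b_x=\sigma_x=0$, $n=1$ and $T=\delta=2$. Let $l(t,X^t)=2(t-1)^+\int_0^1e(s)X(s)\,ds$ with $e\in L^1\setminus L^2$. Then $Y=e$ on $[0,1]$. So the existence of densities does not give a square-integrable M-solution, even for a linear cost. We therefore enlarge the solution class of [17].

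**Definition 3.1.** A jointly measurable pair $(Y,Z)$ is an *integrable M-solution* of (1.2) if the following hold.

* $Y\in\mathscr Y$, and $Z(s,t)$ for $t\le s$ is its kernel.
* The kernel satisfies
$$E\int_0^T\!\!\int_t^T|Z(s,t)|\,ds\,dt<\infty.\tag{3.5}$$
* For almost every $t$, the Itô integral of $Z(t,\cdot)$ is a martingale on $[0,T]$, and (1.2) holds.

By Lemma 3.1 and Fubini's theorem, the first two conditions make all Lebesgue integrals in (1.2) absolutely convergent in $L^1(dt\times dP)$.

**Proposition 3.3.** *Equation (1.2) has an integrable M-solution if and only if the kernel of the process $Y$ in Proposition 3.2 satisfies (3.5). The solution is then unique, its first component is $Y$, and*
$$P(t)=E_t\int_t^TY(s)\,ds,\qquad Q(t)=\int_t^TZ(s,t)\,ds.\tag{3.6}$$

*Proof.* We first prove (3.6) for any $Y\in\mathscr Y$ satisfying (3.5). The first identity is immediate. For the second we may assume $n=1$.

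Put $\hat Q(t)=\int_t^TZ(s,t)\,ds$ and $v=(Q-\hat Q)/|Q-\hat Q|$, with $0/0=0$. Stop $\int v\,dW$ at the first time $\tau_j\le T$ at which its modulus reaches $j$, and call the resulting bounded martingale $S$. For almost every $s$, the local martingale
$$S(t)E_tY(s)-\int_0^{t\wedge\tau_j}\langle Z(s,r),v(r)\rangle\,dr,\qquad t\le s,$$
is of class (D). Take expectations at $t=s$ and integrate in $s$. This gives
$$E\int_0^{\tau_j}\langle\hat Q,v\rangle\,dt=E\Big[S(T)\int_0^TY\,ds\Big]=E\int_0^{\tau_j}\langle Q,v\rangle\,dt.$$
Letting $j\to\infty$ yields $Q=\hat Q$.

By (3.6), the conditional expectation of (1.2) given $\mathscr F_t$ is (3.2). This identifies $Y$ and its kernel. Conversely, if (3.2) and (3.5) hold, martingale representation gives exactly one $Z(t,\cdot)$ on $[t,T]$ for which (1.2) holds. ∎

## 4 Well-posedness of the Adjoint VNBSFE

Assume in this section that the coefficients are of class $C^\theta$. We first absorb the neutral term.

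Extend $\phi$ by $\phi(0)$ to positive times, and define $\mathcal G:\mathcal C_0\to\mathcal C_0$ by
$$\mathcal G(\chi)(t)=g(t,(\phi+\chi)^t)-g(0,\phi^0).$$
This is a $C^1$ contraction. So $\Gamma=(\mathrm{id}-\mathcal G)^{-1}$ is non-anticipative and Lipschitz, with $D\Gamma=(I-D\mathcal G\circ\Gamma)^{-1}$. We have
$$\bar X=\phi+\Gamma(M),\qquad M=\int_0^\cdot\bar b\,dt+\int_0^\cdot\bar\sigma\,dW.$$
Define matrix-valued measures on $(0,T]$ by
$$\Phi_t(h,u)=D_h\big[(b,\sigma,l)(t,(\phi+\Gamma(h))^t,u)\big],\qquad\mu_t=\Phi_t(M,\bar u(t)).$$
The map $A\mapsto(I-A)^{-1}$ has bounded derivatives of every order on the ball of radius $\kappa$. By the chain rule, $\Phi_t$ is bounded and has the regularity required of $F_x$ in Definition 2.1, uniformly in $t$. The families of measures used below are measurable, as one sees by testing against continuous functions.

With $\pi=(P,Q,1)$, formula (3.3) says that $\int\langle y,h\rangle\,ds=\int\langle\pi(t),\mu_th\rangle\,dt$ for every $h\in\mathcal C_0$. Therefore
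$$|y(s)|\,ds\le\int_0^T|\pi(t)|\,|\mu_t|(ds)\,dt.\tag{4.1}$$

In place of a bound on the densities, we shall establish the following property.

**(D$_\beta$)** There is $c>0$ such that, for every integer $N\ge2$, some non-random measurable family $(\nu_t)$ of positive measures satisfies
$$\|\nu_t\|\le N^{cN},\qquad E\int_0^T\|(|\mu_t|-\nu_t)^+\|^2\,dt\le cN^{-2\beta}.$$

**Lemma 4.1.** *Let $|\xi|\le K$ for a constant $K$, and let $E_t\xi=E\xi+\int_0^tz\,dW$. For every $a\ge1$,*
$$E\int_0^T|z|\,dt\le C\sqrt a\,\big(E|\xi|+Ke^{-a}\big).$$

*Proof.* By linearity, assume that $\xi$ is scalar with $0\le\xi\le K$ and $K>0$. Put $S_t=E_t\xi+Ke^{-a}$. Itô's formula gives
$$\tfrac12E\int_0^T\frac{|z|^2}{S_t}\,dt=E\Big[S_T\log\frac{S_T}{S_0}\Big]\le S_0\log(1+e^a)\le2aS_0.$$
Since $E\int_0^TS_t\,dt=TS_0$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 4.2.** *If (D$_\beta$) holds for some $\beta>1/2$, then (3.5) holds.*

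*Proof.* We may assume $\beta\le1$. By (4.1),
$$|y(s)|\,ds\le N\int_0^T\nu_t\,dt+\int_0^T|\pi(t)|\Big[(|\mu_t|-\nu_t)^++1_{\{|\pi(t)|>N\}}|\mu_t|\Big]dt.$$
Since $\pi\in\mathscr L^2_{\mathbb F}$, the last measure has expected mass at most $CN^{-\beta}$. Let $v_N$ be the density of the absolutely continuous part of $N\int\nu_t\,dt$. It is non-random, so Jensen's inequality gives
$$E\int_0^T(|Y|-v_N)^+ds\le E\int_0^T(|y|-v_N)^+ds\le CN^{-\beta}.$$

Put $\hat v_j=\max_{1\le i\le j}v_{2^i}$. Then $\int\hat v_j\,ds\le\exp(c_1j2^j)$ for some $c_1>0$. Let $Y_0=0$, $Y_j=Y\min(1,\hat v_j/|Y|)$ and $D_j=Y_j-Y_{j-1}$. We have
$$|D_j|\le\hat v_j,\qquad E\int_0^T|D_j|\,ds\le C2^{-j\beta}.$$
Apply Lemma 4.1 to $D_j(s)$ with $a=(c_1+1)j2^j$, and integrate in $s$. The kernel $Z_j$ of $D_j$ satisfies
$$E\int_0^T\!\!\int_0^s|Z_j(s,t)|\,dt\,ds\le C(j2^j)^{1/2}\big(2^{-j\beta}+e^{-j2^j}\big),$$
which is summable in $j$.

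For almost every $s$, $Y_j(s)\to Y(s)$ in $L^1(\Omega)$. The associated martingales converge uniformly in probability, so their integrands converge in $L^2(0,s)$ in probability. Hence $Z=\sum_jZ_j$, and (3.5) follows. ∎

We now verify (D$_\beta$), first for general controls.

**Lemma 4.3.** *If $\theta>2$ and $E\int_0^T|\bar u|^pdt<\infty$ for some $p>2$, then (D$_\beta$) holds for some $\beta>1/2$.*

*Proof.* Decrease $\theta$ so that $\alpha:=\theta-1\in(1,p/2]$. Choose $\gamma\in(1/p,1/2)$ with $\beta:=\alpha\gamma>1/2$. Note that $\beta<1$.

By linear growth, $\bar b,\bar\sigma\in L^p(dt\times dP)$. Hence the fractional Sobolev norm $R=\|M\|_{W^{\gamma,p}(0,T)}$ belongs to $L^p(\Omega)$ [6, Lemma 2.1]. We use two facts about $W^{\gamma,p}(0,T)$ for $\gamma p>1$:

* it embeds in $C^{\gamma-1/p}$;
* its unit ball can be covered by $2^N$ balls of radius $CN^{-\gamma}$ in the supremum norm (Birman and Solomjak [3]).

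Fix an integer $K\ge(\gamma-1/p)^{-1}$. Let $\mathcal I$ be linear interpolation on the uniform grid with $N^K$ cells, and let $(e_i)$ be the hat-function basis of $\mathcal I\mathcal C_0$. Then $\|M-\mathcal IM\|\le CR/N$.

Cover the part of the unit ball lying in $\mathcal C_0$, with centres in $\mathcal C_0$. Multiply the centres by $1,\dots,N$ and apply $\mathcal I$. This produces a set $\mathcal H\subset\mathcal I\mathcal C_0$ of at most $N2^N$ points such that, whenever $R\le N$,
$$\|\mathcal IM-h\|\le C(1+R)N^{-\gamma}\quad\text{for some }h\in\mathcal H.$$
Let $\mathcal V$ be a $1/N$-net of $\{|u|\le N\}$ with at most $CN^{2m}$ points. On the set $\{R\le N,\ |\bar u(t)|\le N\}$, Taylor's formula gives $h\in\mathcal H$ and $v\in\mathcal V$ with
$$\big\|\mu_t-\Phi_t(h,v)-D_h\Phi_t(h,v)(\mathcal IM-h)\big\|\le C(1+R)^\alpha N^{-\beta}.\tag{4.2}$$
On this set the coordinates of $\mathcal IM-h$ in the basis $(e_i)$ are bounded by $C_1N$. Define
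$$\nu_t=\sum_{h\in\mathcal H,\,v\in\mathcal V}\Big(|\Phi_t(h,v)|+C_1N\sum_i|D_h\Phi_t(h,v)e_i|\Big).$$
Its mass is at most $2^N$ times a polynomial in $N$.

On the set above, $\|(|\mu_t|-\nu_t)^+\|$ is bounded by the right side of (4.2), and $E(1+R)^{2\alpha}<\infty$. Elsewhere it is bounded by a constant, and the complement has $dt\times dP$-measure at most $CN^{-2}$. ∎

For feedback controls we perturb $W$ in a way that changes its fine structure while moving $M$ very little. Divide $[0,T]$ into $N\ge2$ equal cells. For a path $V$, let $V^{\rm lin}$ be its linear interpolation on this grid, and let $V^{\rm br}=V-V^{\rm lin}$. On an extension of the probability space, take Brownian motions $W_1,W_2$ such that $W,W_1,W_2$ are independent. Set
$$\widetilde W=\rho W+N^{-1/2}W_1^{\rm br}+N^{-1}W_2,\qquad\rho=(1-N^{-1}-N^{-2})^{1/2}.$$
Let $w,\tilde w\in\mathbb R^{dN}$ be the grid increments of $W,\widetilde W$, divided by $\sqrt{T/N}$. The event $\Omega_0=\{|w|^2\le2dN\}$ satisfies $P(\Omega_0^c)\le(2/e)^{dN/2}$.

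**Lemma 4.4.** *The law of $\widetilde W$ is absolutely continuous with respect to Wiener measure. Put $\Lambda=(e^2N)^{dN}N^{8N}$. For every Borel $f\ge0$ with $Ef(W)<\infty$,*
$$E\Big[1_{\Omega_0}\big(f(W)\wedge f(\widetilde W)-\Lambda Ef(W)\big)^+\Big]\le N^{-2}E\big[f(W)+f(\widetilde W)\big].$$

*Proof.* The processes $W^{\rm br}$ and $\widetilde W^{\rm br}$ are identically distributed, jointly Gaussian with correlation $\rho$, and together independent of $(w,\tilde w)$. Given $w$, the density of $\tilde w$ relative to the standard Gaussian law is
$$N^{dN}\exp\big(-\tfrac12N^2|\tilde w-\rho w|^2+\tfrac12|\tilde w|^2\big)\le N^{dN}e^{|w|^2}.$$
This proves absolute continuity. It also gives $E[f(\widetilde W)|w]\le(e^2N)^{dN}Ef(W)$ on $\Omega_0$.

For $a>\Lambda Ef(W)$, put $q=P(f(W)>a\,|\,w)$ and $\tilde q=P(f(\widetilde W)>a\,|\,w)$. By Markov's inequality, $\tilde q\le N^{-8N}$ on $\Omega_0$.

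Nelson's hypercontractivity theorem [14] states that
$$E\big[f_1(W^{\rm br})f_2(\widetilde W^{\rm br})\big]\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}.$$
Apply it conditionally on $w$ to the indicators of the two events, after integrating out $\tilde w$. Since $(1-\rho)/(1+\rho)\ge1/(4N)$, we get on $\Omega_0$
$$P\big(f(W)\wedge f(\widetilde W)>a\,\big|\,w\big)\le(q\tilde q)^{\frac1{1+\rho}}\le(q+\tilde q)\,\tilde q^{\frac{1-\rho}{1+\rho}}\le N^{-2}(q+\tilde q).$$
Integrate in $a$ and take expectations. ∎

Under a regular feedback, $M$ solves a closed-loop equation whose coefficients are continuous, non-anticipative and Lipschitz in the supremum norm. Thus $M=\mathsf M(W)$ for a Borel map $\mathsf M$. Put $\widetilde M=\mathsf M(\widetilde W)$.

**Lemma 4.5.** *If $\bar u$ is a regular feedback and $0<\gamma<1/2$, then*
$$E\big[1\wedge\|\widetilde M-M\|^2\big]\le CN^{-1-2\gamma}.$$

*Proof.* **Step 1.** Work in the filtration generated by $W,W_1^{\rm br},W_2$. On a cell with right endpoint $t^+$, the bridge has drift $-W_1^{\rm br}(t)/(t^+-t)$. Hence $\widetilde W$ is the sum of a Brownian motion $\widehat W$ and a continuous process whose variation $V$ satisfies
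$$V_T=\frac{\sqrt T}N\sum_{i=1}^N\varsigma_i.$$
The $\varsigma_i$ are independent copies of $\int_0^1|\mathsf b(s)|(1-s)^{-1}ds$, where $\mathsf b$ is a standard bridge. They have a finite fourth moment by Minkowski's inequality. Therefore $P(V_T\ge K)\le CN^{-2}$ for $K=\sqrt T(E\varsigma_1+1)$.

Integrals of continuous adapted processes are limits in probability of Riemann sums. By absolute continuity, $\widetilde M$ therefore solves the closed-loop equation driven by $\widetilde W$. Write $\tilde b,\tilde\sigma$ for its coefficients. Then
$$\widetilde M-M=\int(\tilde b-\bar b)\,dt+\int(\tilde\sigma-\bar\sigma)\,d\widetilde W+R,\qquad R=\int\bar\sigma\,d(\widetilde W-W).$$
Stop when $V$ reaches $K$ or $|\widetilde M-M|$ reaches $1$. Up to this time, the pathwise Gronwall inequality for $dt+dV$ gives
$$\sup_{[0,t]}|\widetilde M-M|\le C\Big(\|R\|+\sup_{[0,t]}\Big|\int(\tilde\sigma-\bar\sigma)\,d\widehat W\Big|\Big).$$
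Doob's inequality and the ordinary Gronwall inequality now yield
$$E\big[1\wedge\|\widetilde M-M\|^2\big]\le CE\|R\|^2+CN^{-2}.$$

**Step 2.** We have
$$R=(\rho-1)\int\bar\sigma\,dW+N^{-1}\int\bar\sigma\,dW_2+N^{-1/2}\int\bar\sigma\,dW_1^{\rm br}.$$
The first two terms are $O(N^{-1})$ in $L^2(\Omega;\mathcal C_0)$. It remains to show that $\int\bar\sigma\,dW_1^{\rm br}$ is $O(N^{-\gamma})$ in this space.

By Kolmogorov's criterion, the $\gamma$-Hölder norm of $M$ is square integrable. The moduli of continuity satisfy
$$\omega_{\bar X}(\varepsilon)\le\omega_\phi(\varepsilon)+\kappa\,\omega_{\bar X}(\varepsilon)+C(1+\|\bar X\|)\varepsilon^{1/2}+\omega_M(\varepsilon).$$
Since $\kappa<1$, the $\gamma$-Hölder norm of $\bar X$ is square integrable. So is the $\gamma$-Hölder norm $H$ of $\bar\sigma$, in which we include the supremum norm.

Condition on $W$, which makes $\bar\sigma$ deterministic. Let $\sigma_N$ be the step function given by $\bar\sigma$ at left endpoints. Then $e=\bar\sigma-\sigma_N$ satisfies $|e|\le CHN^{-\gamma}$, and
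$$\int_0^t\bar\sigma\,dW_1^{\rm br}=\sigma_N(t)W_1^{\rm br}(t)+\int_0^te\,dW_1-\int_0^te\,dW_1^{\rm lin}.$$
The supremum of each term has conditional $L^2$ norm at most $CHN^{-\gamma}$. For the first term this follows from the Hölder continuity of $W_1$, and for the second from Doob's inequality. At grid points, the third is a sum of independent centred variables with total variance at most $C\|e\|^2$, so Doob's inequality applies again. Within a cell it changes by at most $\|e\|$ times the largest grid increment of $W_1$. ∎

**Theorem 4.6.** *Assume (A1), (A2) and one of the following.*

*(i) The coefficients are of class $C^\theta$ with $\theta>2$, and $E\int_0^T|\bar u|^pdt<\infty$ for some $p>2$.*

*(ii) The coefficients are of class $C^\theta$ with $\theta>3/2$, and $\bar u$ is a regular feedback.*

*Then VNBSFE (1.2) has a unique integrable M-solution, and (3.6) holds.*

*Proof.* By Proposition 3.3 and Lemma 4.2, it suffices to prove (D$_\beta$) with $\beta>1/2$. In case (i) this is Lemma 4.3.

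In case (ii), put $\alpha=\min(\theta-1,1)>1/2$. Substituting the feedback in $\Phi_t$ gives $\mu_t=\Psi_t(M)$, where $\Psi_t$ is bounded and $\alpha$-Hölder, uniformly in $t$. Set
$$\tilde\mu_t=\Psi_t(\widetilde M),\qquad\nu_t=\Lambda\,E|\mu_t|.$$
Then $\|\nu_t\|\le N^{cN}$ for some $c$, and
$$\|(|\mu_t|-\nu_t)^+\|\le\|\mu_t-\tilde\mu_t\|+\big\|(|\mu_t|\wedge|\tilde\mu_t|-\nu_t)^+\big\|.\tag{4.3}$$
By Lemma 4.5 and Jensen's inequality, the first term has second moment at most $CN^{-\alpha(1+2\gamma)}$.

As in Lemma 3.1, for fixed $t$ all values of $\Psi_t$ have jointly measurable densities with respect to one measure. Apply Lemma 4.4 to the density of $|\mu_t|$ at each point, and integrate against that measure. The last term in (4.3), multiplied by $1_{\Omega_0}$, then has expectation at most $CN^{-2}$. This term is bounded and $P(\Omega_0^c)\le CN^{-2}$, so its second moment is also at most $CN^{-2}$.

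Thus (D$_\beta$) holds with $\beta=\alpha(\frac12+\gamma)$. This exceeds $1/2$ when $\gamma$ is close to $1/2$. ∎

## 5 Maximum Principle

**Theorem 5.1.** *Assume (A1) and (A2), and let $(P,Q)$ be as in Proposition 3.2. Then, $dt\times dP$-almost everywhere,*
$$\big\langle\bar l_u(t)+\bar b_u'(t)P(t)+\bar\sigma_u'(t)Q(t),\ u-\bar u(t)\big\rangle\ge0\qquad\text{for all }u\in U.\tag{5.1}$$
*If (i) or (ii) of Theorem 4.6 also holds, then the Volterra maximum principle (1.3) holds with absolutely convergent integrals.*

*Proof.* Let $u$ be admissible and put $v=u-\bar u$. Let $X_\varepsilon$ be the state for $\bar u+\varepsilon v$, and let $\chi$ solve (3.1) with $a=\bar b_uv$ and $c=\bar\sigma_uv$.

As in [17, Lemma 5.2], $(X_\varepsilon-\bar X)/\varepsilon\to\chi$ in $\mathscr S^2_{\mathbb F}$. Indeed, the difference solves a linear neutral equation with uniformly bounded coefficients and neutral norm at most $\kappa$. Its forcing terms tend to zero by dominated convergence. For the neutral forcing term, one uses the continuity of $g_x$ at the compact set $\{(t,\bar X^t):t\le T\}$.

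Optimality and (3.4) give
$$0\le E\int_0^T(L\chi+\langle\bar l_u,v\rangle)\,dt=E\int_0^T\langle\bar l_u+\bar b_u'P+\bar\sigma_u'Q,v\rangle\,dt.$$
Take $v=(u-\bar u)1_A$, with $A$ progressive and $u$ in a countable dense subset of $U$. This proves (5.1). The last assertion follows from Theorem 4.6. ∎

## 6 Two Examples

**Theorem 6.1.** *There are two problems satisfying (A1) and (A2), each with $U=[-1,1]$ and a unique optimal control, with the following properties.*

*(a) In the first, the coefficients are of class $C^2$, and their second derivatives in $x$ exist and are bounded and uniformly continuous in $x$.*

*(b) In the second, the coefficients are of class $C^{3/2}$, and $\bar u=0$ is a regular feedback.*

*In both, the kernel of $Y$ satisfies*
$$\int_t^T|Z(s,t)|\,ds=\infty\qquad\text{for almost every }(t,\omega)\in[0,1]\times\Omega.$$
*The integrals of $Z$ in (1.2) and (1.3) do not exist there as Lebesgue integrals, and (1.2) has no integrable M-solution.*

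Both problems have $d=1$, $n=3$, $T=\delta=4$, $\phi=0$, $g=0$, and
$$dX_1=dW,\qquad dX_2=u\,dW,\qquad dX_3=(1-t)^+(X_3(t)+u)\,dW.$$
The running cost is
$$l_0(t,X^t,u)+\varpi(t)F(X|_{[0,3]}),$$
where $\varpi\ge0$ is continuous, is supported in $[3,4]$, and has integral one.

For an interval $I$, let $e_I$ equal $-1/|I|$ on its left half, $1/|I|$ on its right half, and zero elsewhere. Put
$$\xi_I(x)=(12/|I|)^{1/2}\int e_I(s)x(s)\,ds.$$
This functional has norm $(12/|I|)^{1/2}$. The variable $\xi_I(W)$ is standard normal, and it is the Wiener integral of a tent function that is positive inside $I$.

Given integers $N_k$, divide $[0,1]$ into equal intervals $I_{k,j}$, $j\le N_k$. Choose pairwise disjoint intervals $K_{k,a}\subset[2,3]$, indexed by $k\ge1$ and $a\in\{\pm1\}^{N_k}$. For a nondecreasing nonconstant function $\vartheta:\mathbb R\to[-1,1]$, set
$$p_{k,a}(x_1)=\prod_{j\le N_k}\frac{1+a_j\vartheta(\xi_{I_{k,j}}(x_1))}2,\qquad\eta_{k,a}(x)=\int e_{K_{k,a}}(s)x_3(s)\,ds.$$
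For every control, $X_3$ is constant after time $1$. Hence all $\eta_{k,a}(X)$ vanish.

Our costs will be limits, uniformly together with their first derivatives, of functions that depend smoothly on finitely many such integrals. Translation is continuous in $L^1$, so their derivatives with respect to the segment $X^t$ are jointly norm-continuous, as (A1) requires. The function $l_0$ will depend on the state only through $X_1$.

**Lemma 6.2.** *Suppose that $DF(\bar X)=\sum_{k,a}R_{k,a}\eta_{k,a}$, where $E_1R_{k,a}=b_kp_{k,a}(W)$ for constants $b_k\ge0$ with $\sum_kb_k\sqrt{N_k}=\infty$. Then $\int_2^3|Z_3(s,t)|\,ds=\infty$ almost everywhere on $[0,1]\times\Omega$.*

*Proof.* Here $G=B=0$, and $\Sigma(t,\cdot)=0$ for $t\ge1$. So (3.2) gives $Y_3(s)=e_{K_{k,a}}(s)E_sR_{k,a}$ on $K_{k,a}$. Let $z_{k,a}$ be the representation integrand of $p_{k,a}(W)$. For $t<1$,
$$\int_2^3|Z_3(s,t)|\,ds=\sum_kb_k\sum_a|z_{k,a}(t)|.$$

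The martingale $E_tp_{k,a}(W)$ is a product of $N_k$ nonnegative factors, and the $i$-th factor sums to one over $a_i$. On $I_{k,j}$ only the $j$-th factor moves. On that interval, $\sum_a|z_{k,a}|$ is therefore the modulus of the representation integrand of $\vartheta(\xi_{I_{k,j}}(W))$. This integrand is strictly positive almost everywhere, since a Gaussian convolution of $\vartheta$ has positive derivative. By Brownian scaling,
$$\sum_a|z_{k,a}|=\sqrt{N_k}\,V_k,$$
where the $V_k$ are positive and have a common law under $dt\times dP$ on $[0,1]\times\Omega$.

We finish with the argument of Jeulin's lemma [10]. Suppose that $\sum b_k\sqrt{N_k}V_k$ is bounded on a set $A$ of measure $|A|>0$. Choose $\varepsilon>0$ such that $\{V_k\le\varepsilon\}$ has measure at most $|A|/2$. Then $\int_AV_k\ge\varepsilon|A|/2$ for every $k$, which contradicts $\sum b_k\sqrt{N_k}=\infty$. ∎

The component $Z_3(s,t)$ enters both (1.2) and (1.3) with the factor $(1-t)^+$. It therefore suffices to meet the hypothesis of Lemma 6.2.

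*Proof of Theorem 6.1(b).* Take $N_k=2^k$, $\vartheta=\frac12\tanh$ and $l_0=1-\cos u$. Put
$$F=\sum_kN_k^{-3/2}f_k,\qquad f_k(x)=\sum_ap_{k,a}(x_1)\sin\big(N_k\eta_{k,a}(x)\big).$$
Fix a direction of norm at most one, and denote derivatives in that direction by dots. Let $S_j$ be the logarithmic derivative of the $j$-th factor of $p_{k,a}$. Under the probability $(p_{k,a})_a$ the $S_j$ are independent and centred, with $|S_j|\le C\sqrt{N_k}$ and $|\dot S_j|\le CN_k$. Also,
$$\dot p_{k,a}=p_{k,a}\sum_jS_j,\qquad\ddot p_{k,a}=p_{k,a}\Big[\Big(\sum_jS_j\Big)^2+\sum_j\dot S_j\Big].$$
Hence $\sum_a|\dot p_{k,a}|\le CN_k$ and $\sum_a|\ddot p_{k,a}|\le CN_k^2$. It follows that $\|D^if_k\|\le CN_k^i$ for $i\le2$. The series for $F$ and $DF$ converge uniformly, and
$$\|DF(x)-DF(\tilde x)\|\le C\sum_k\min\big(2^{-k/2},2^{k/2}\|x-\tilde x\|\big)\le C\|x-\tilde x\|^{1/2}.$$

Since $F(X)=0$ for every control, the unique optimal control is $\bar u=0$. Lemma 6.2 applies with $b_k=N_k^{-1/2}$. ∎

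*Proof of Theorem 6.1(a).* Take $\vartheta=\operatorname{sign}$. Then almost surely $p_{k,a}(W)=1_{\{A_k=a\}}$, where $A_k=(\operatorname{sign}\xi_{I_{k,j}}(W))_j$. The optimal control will transmit $A_k$ through the diffusion coefficient, using an error-correcting code.

**Step 1: the code.** By Hoeffding's inequality, a Hamming ball of radius $2N$ occupies a fraction at most $e^{-N}$ of $\{\pm1\}^{8N}$. The greedy Gilbert–Varshamov argument (see [2]) therefore gives maps
$$c^k:\{\pm1\}^{N_k}\to\{\pm1\}^{8N_k}$$
whose values at distinct points differ in at least a quarter of the coordinates.

Partition $[1,2)$ into intervals of lengths $1/(k(k+1))$. Divide the $k$-th interval into $8N_k$ equal blocks $H_{k,i}$, each of length
$$\tau_k=\frac1{8N_kk(k+1)}.$$
Choose a smooth odd $\psi:\mathbb R\to[-1,1]$ with bounded derivatives such that $E(1-\psi(\xi)^2)^2\le1/80$ for a standard normal $\xi$. Put
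$$\Delta_k^*=\frac1{8N_k}\sum_i\big(1-\psi(\xi_{H_{k,i}}(W))^2\big)^2.$$
The family $(\Delta_k^*)$ is independent of $\mathscr F_1$. By the law of large numbers, we can choose $N_k$ growing so fast that
$$\tau_{k+1}\le4^{-k}\tau_k,\qquad P(\Delta_k^*>1/40)\le2^{-k-1}.\tag{6.1}$$

**Step 2: the functional $F$.** Set
$$\Delta_{k,a}(x)=\frac1{8N_k}\sum_i\Big(\psi(\xi_{H_{k,i}}(x_1))\,\psi(\xi_{H_{k,i}}(x_2))-c^k_i(a)\Big)^2.$$
For $a\ne\tilde a$, the triangle inequality gives $\Delta_{k,a}^{1/2}+\Delta_{k,\tilde a}^{1/2}\ge1$. For fixed $k$, the sets $\{\Delta_{k,a}\le1/5\}$ are therefore disjoint.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define
$$f_k=\sum_a\zeta(10\Delta_{k,a})\,\zeta\Big(\frac{\eta_{k,a}}{2\sqrt{\tau_k}}\Big)\frac{\eta_{k,a}}{\sqrt{\tau_k}},\qquad q_k=\sum_a\zeta(40\Delta_{k,a})\,\zeta\Big(\frac{2\eta_{k,a}}{\sqrt{\tau_k}}\Big).$$
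By disjointness, $0\le q_k\le1$ and
$$\|D^if_k\|+\|D^iq_k\|\le C\tau_k^{-i/2}\qquad(0\le i\le3).$$
Near any point where $q_k\ne0$, the function $f_k$ is linear. Put
$$\Pi_k=\prod_{j<k}q_j,\qquad F=\sum_k\frac{\tau_kf_k\Pi_k}{\log(k+1)}.$$
By (6.1), $\|D^i\Pi_k\|\le C(2^{-k}\tau_k^{-1/2})^i$ for $i=1,2$. Hence
$$D^2(\tau_kf_k\Pi_k)=\tau_k\Pi_kD^2f_k+O(2^{-k}).$$
At each point at most one of the terms $\Pi_kD^2f_k$ is nonzero, because $\Pi_k\ne0$ forces $D^2f_j=0$ for all $j<k$. So any finite sum of terms of $F$ with indices at least $K$ has $C_b^2$ norm at most $C/\log(K+1)$. The series therefore converges in $C_b^2$. Its partial sums have Lipschitz second derivatives, so $D^2F$ is bounded and uniformly continuous.

**Step 3: the optimal control.** Write $\xi_{k,j}=\xi_{I_{k,j}}(x_1)$ and define
$$\varphi(t,x)=\sum_{k,i}\varpi_{k,i}(t)\,c^k_i\big((\operatorname{sign}\xi_{k,j})_j\big)\prod_je^{-1/\xi_{k,j}^2}.$$
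Here $\varpi_{k,i}$ is continuous, positive in the interior of $H_{k,i}$, and zero elsewhere. Each summand is smooth in $x$ with bounded derivatives. Take the $\varpi_{k,i}$ so small that the series converges uniformly together with three $x$-derivatives. Put
$$l_0=\operatorname{dist}(t,[1,2])\,(1-\cos u)-\varphi\sin u.$$
For every control, $F(X)=0$ and $X_1=W$. The unique optimal control is thus the pointwise minimizer of $l_0$:
$$\bar u=c^k_i(A_k)\ \text{ on }H_{k,i},\qquad\bar u=0\ \text{ outside }[1,2].$$

**Step 4: the adjoint process.** Along the optimal pair, $\xi_{H_{k,i}}(\bar X_2)=c^k_i(A_k)\,\xi_{H_{k,i}}(W)$. Since $\psi$ is odd, $\Delta_{k,a}(\bar X)=\Delta_k^*$ for $a=A_k$, while $\Delta_{k,a}(\bar X)\ge1/4$ for every other $a$. As all $\eta_{k,a}(\bar X)$ vanish, $DF(\bar X)=\sum R_{k,a}\eta_{k,a}$ with
$$R_{k,a}=\frac{\sqrt{\tau_k}}{\log(k+1)}\,1_{\{A_k=a\}}\,\zeta(10\Delta_k^*)\prod_{j<k}\zeta(40\Delta_j^*).$$
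The product of the cutoffs is independent of $\mathscr F_1$, and by (6.1) its expectation is at least $1/2$. Hence $E_1R_{k,a}=b_k1_{\{A_k=a\}}$, where
$$b_k\sqrt{N_k}\ge\frac1{2\sqrt{8k(k+1)}\,\log(k+1)}.$$
The sum over $k$ diverges, and Lemma 6.2 applies. ∎

**Remark 6.1.** In both examples the generator of (1.2) vanishes for $t>1$. Conditioning then determines $Y(t)$ directly, so the failure does not come from the integrability requirements on $Y$ and its kernel in Definition 3.1. The densities required by [17, (A3)] exist in both examples, and (5.1) remains valid. What fails is the representation of $Q$ as a Lebesgue integral of $Z$.

**Remark 6.2.** Example (a) uses control of the diffusion coefficient. We do not know the exact threshold when $\sigma$ is independent of $u$ and the optimal control is not a regular feedback.
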